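# Exact enumeration of non-dominated k-partitions at typical levels of imprecision

Claude

*Autonomous unpublished manuscript*

**Abstract** When the probability that two elements belong together is only known to lie in an interval, the cautious answer to a clustering problem is the set of all non-dominated partitions. Finding even one of them is NP-hard in general. In this paper, we show that the difficulty of listing them is confined to few levels of imprecision. Fix the number $k$ of clusters, keep the probabilities bounded away from 0 and 1, and let all intervals widen with a common parameter, at a rate bounded from below. For every such family of instances on $n$ elements, we list exactly the non-dominated $k$-partitions in incremental polynomial time, except for a set of parameter values of measure $O((\log n)^{-c})$, where $c>0$ depends on $k$. Exceptional values cannot be avoided unless P = NP, and for $k=2$ the exponent $c$ cannot be arbitrarily large unless NP has subexponential algorithms.

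## 1 Introduction

Many clustering tasks start from pairwise evidence, such as the number of times two members of a parliament cast the same vote. When this evidence is scarce, it is natural to describe each link by an interval of probabilities. A single most probable partition then gives way to a set: the partitions that no other partition beats for every choice of probabilities in the intervals.

Davot et al. (2022) introduced the problem of enumerating this set for a constant number $k$ of clusters. They proved that finding one element is NP-hard, gave easy cases in which all intervals share a value, and proposed a heuristic. On their real data, the heuristic misses more than 99% of the set. Their hardness proof uses precise probabilities, so it leaves open whether the set can be computed efficiently when all edges are really imprecise.

In this paper, we show that it usually can, provided that the probabilities stay away from 0 and 1. Common interval models have a parameter that sets the level of imprecision. We prove that, whatever the data, one deterministic algorithm solves the problem exactly in time $N^{2+\gamma}$ times a polynomial in the input length, for all levels outside a set whose measure tends to zero with the number of elements. Here $N$ is the number of solutions and $\gamma>0$ is arbitrary. The main step holds at every level: with polynomial delay, one can list a set that contains all solutions, and only partitions that become solutions after an arbitrarily small fixed widening of the intervals.

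Non-dominated solutions can be enumerated efficiently for matroids (Davot et al., 2024), where the precise problem is easy. Our precise problem is weighted correlation clustering. Arinik et al. (2023) enumerate its optima with methods that they evaluate experimentally. For fixed $k$, its unweighted version has approximation schemes (Giotis and Guruswami, 2006; Karpinski and Schudy, 2009), which return one solution. So do the algorithms for dense stable instances of Max Cut (Bilu et al., 2013) and certified algorithms (Makarychev and Makarychev, 2020). Smoothed analysis bounds the size of Pareto sets by perturbing many coefficients independently (Röglin and Teng, 2009), whereas we vary a single number and the output may be exponential. We know of no earlier output-polynomial guarantee for the present problem beyond special cases.

## 2 Notations and problem definition

Let $G$ be the complete graph on a set $V$ of $n$ vertices, and let $k\le n$ be a constant. A *$k$-partition* $\sigma$ is a spanning subgraph made of exactly $k$ disjoint non-empty cliques, called *clusters*. We write $\sigma[Y]$ for its restriction to $Y\subseteq V$.

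An *imprecise probabilistic graph* $(G,\mathcal P)$ gives each edge $uv$ an interval $[\underline p_{uv},\overline p_{uv}]$. **We assume throughout that $0<\underline p_{uv}\le\overline p_{uv}<1$.** A *realisation* $R$ picks a value in each interval, and
$$R(\sigma)=\prod_{uv\in E(\sigma)}R(uv)\prod_{uv\notin E(\sigma)}(1-R(uv)).$$
We say that $\tau$ *dominates* $\sigma$ if $R(\tau)>R(\sigma)$ for every $R$. The set of non-dominated $k$-partitions is denoted $\mathcal M_{G,k}$, or simply $\mathcal M$. Dominance is a strict partial order, so every dominated partition is dominated by a member of $\mathcal M$.

> Most probable $k$-partitions ($k$-MPP)
> **Input** An imprecise probabilistic graph $(G,\mathcal P)$ with rational bounds.
> **Output** Enumeration of $\mathcal M_{G,k}$.

We work with the log-odds
$$a_{uv}=\ln\frac{\underline p_{uv}}{1-\underline p_{uv}},\qquad b_{uv}=\ln\frac{\overline p_{uv}}{1-\overline p_{uv}},$$
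and set $a_{uu}=b_{uu}=0$. For an integer $W\ge1$, an instance is *$W$-bounded* if all these numbers lie in $[-W,W]$. The length of the input, including $W$, is denoted $\ell$.

For two graphs $\sigma,\tau$ on the same vertices, let $d(\sigma,\tau)$ be the number of edges that belong to exactly one of them, and let
$$\Delta(\sigma,\tau)=\sum_{uv\in E(\tau)\setminus E(\sigma)}a_{uv}-\sum_{uv\in E(\sigma)\setminus E(\tau)}b_{uv}.$$
This is the minimum of $\ln(R(\tau)/R(\sigma))$ over all realisations. We obtain the criterion of Davot et al. (2022) in logarithmic form.

*Property 1* The partition $\tau$ dominates $\sigma$ if and only if $\Delta(\sigma,\tau)>0$. This can be tested in polynomial time by computing the rational number $e^{\Delta(\sigma,\tau)}$.

For a real number $\delta$, we define
$$\mathcal M^\delta=\mathcal M^\delta_{G,k}=\{\sigma\mid\Delta(\sigma,\tau)\le\delta\,d(\sigma,\tau)\text{ for every $k$-partition }\tau\}.\tag{1}$$
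Thus $\mathcal M^0=\mathcal M$. For $\delta\ge0$, the set $\mathcal M^\delta$ is the solution for the intervals $[a_{uv}-\delta,b_{uv}+\delta]$.

A *widening family* is a family $(\mathcal P_t)_{t\in[0,T]}$ of instances on $G$ such that, for every edge and all *levels* $t<t'$,
$$a_{uv}(t')\le a_{uv}(t)-(t'-t),\qquad b_{uv}(t')\ge b_{uv}(t)+(t'-t).$$
Differentiating the log-odds shows that two standard models are of this kind.

- *Contamination.* Start from intervals contained in $[p_0,1-p_0]$ and take $[(1-t)\underline p_{uv},(1-t)\overline p_{uv}+t]$ for $t\in[0,1/2]$. Here $W=\lceil\ln(2/p_0)\rceil$.
- *Imprecise Dirichlet model* (Walley, 1996). Suppose that each pair has been observed at most $m$ times, with $m^+\ge1$ agreements and $m^-\ge1$ disagreements. Its interval is $\big[\frac{m^+}{m^++m^-+s},\frac{m^++s}{m^++m^-+s}\big]$. For $s\in[0,m]$, this is a widening family with $t=s/(2m)$ and $W=\lceil\ln 2m\rceil$.

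An algorithm is *output-polynomial* if its total time is polynomial in $\ell$ and the number of outputs. It runs in *incremental polynomial time* if, moreover, its first $i$ outputs take time polynomial in $\ell$ and $i$. Its *delay* is the longest time spent before the first output, between two outputs, or after the last one. All our algorithms are deterministic, all polynomials may depend on $k$, and $\log$ is in base 2.

## 3 Analysis

### 3.1 Computational Complexity

We first show that wide intervals alone do not make the problem tractable. We reduce from Max Cut (Karp, 1972), which asks whether a graph $H$ on $m\ge3$ vertices has a cut with at least $K$ edges, where $1\le K\le m^2$.

**Construction 1** *Let $U=V(H)\cup\{z_1,z_2\}$, and let $B\ge1$ be an integer.*

- *For distinct $i,j\in V(H)$, set $w_{ij}=-1$ if $ij\in E(H)$ and $w_{ij}=0$ otherwise. Set $w_{z_1i}=w_{z_2i}=m$ for $i\in V(H)$, $w_{z_1z_2}=K-m^2$, and $w_{ii}=1$ for $i\in U$.*
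- *Replace each $i\in U$ by a block $V_i$ of $B$ vertices, and set $w_{uv}=w_{ij}$ for distinct $u\in V_i$ and $v\in V_j$.*
- *Let $\sigma_0$ be the 2-partition that separates one block $V_i$, with $i\in V(H)$, from all the others.*
- *Let $\rho=\ln(1+m^{-2})$. The interval $[a_{uv},b_{uv}]$ is $[\rho w_{uv},\rho w_{uv}+\ln2]$ if $uv\in E(\sigma_0)$, and $[-\rho w_{uv}-\ln2,-\rho w_{uv}]$ otherwise.*

The instance is rational, 2-bounded, and of length polynomial in $m$ and $B$. For a function $\varepsilon(n)$, let $\Pi(\varepsilon)$ be the problem of enumerating any set $L$ with $\mathcal M_{G,2}\subseteq L\subseteq\mathcal M^{\varepsilon(n)}_{G,2}$, on 2-bounded instances with $b_{uv}-a_{uv}=\ln2$ for all edges. Recall that SUBEXP consists of the problems solvable in time $2^{O(\ell^\nu)}$ for every $\nu>0$.

**Theorem 1** *If $\Pi(n^{-\nu})$ has an output-polynomial algorithm for some $\nu>0$, then* P = NP. *In particular, 2-MPP has none on these instances unless* P = NP. *If $\Pi((\log n)^{-C})$ has an output-polynomial algorithm for every $C$, then* NP ⊆ SUBEXP.

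***Proof*** A cut of $U$ that separates $z_1$ from $z_2$ has weight $K$ minus the number of edges of $H$ it cuts. Any other non-trivial cut has a non-empty side $S\subseteq V(H)$, and weight at least $2m|S|-m|S|\ge1$.

Every 2-partition $\sigma\ne\sigma_0$ is obtained from $\sigma_0$ by moving a set $X$, with $\emptyset\ne X\ne V$, to the opposite side. We then have $\Delta(\sigma,\sigma_0)=\rho\sum_{u\in X,v\notin X}w_{uv}$.

- Suppose that $H$ has a cut with at least $K$ edges. Then some union of blocks $X$, containing $V_{z_1}$ but not $V_{z_2}$, gives a 2-partition $\sigma\ne\sigma_0$ with $\Delta(\sigma,\sigma_0)\le0$. Hence $\mathcal M$ contains a partition other than $\sigma_0$.
- Suppose that it has none, and let $\mu=m^{-5}/\rho\le2m^{-3}$. A cut of $U$ contains at most $m^2$ pairs, so every non-trivial cut of $U$ has positive weight for $w-\mu$. With $x_i=|X\cap V_i|/B$, we have
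$$\frac{\Delta(\sigma,\sigma_0)-m^{-5}d(\sigma,\sigma_0)}{\rho B^2}=\sum_{i\ne j}(w_{ij}-\mu)x_i(1-x_j)+(1-\mu)\sum_ix_i(1-x_i).$$
The first sum, over ordered pairs, is the expected weight of the cut that takes each $i$ independently with probability $x_i$. This cut is non-trivial with positive probability, so the sum is positive. Hence $\mathcal M^\delta=\{\sigma_0\}$ for $0\le\delta\le m^{-5}$.

If $\varepsilon(n)\le m^{-5}$, we can thus decide Max Cut by running the algorithm for the time allowed for one output, and checking whether it halts with $\{\sigma_0\}$. Taking $B=m^{\lceil5/\nu\rceil}$ proves the first claim. Taking $B=2^{\lceil m^{5/C}\rceil}$ solves Max Cut in time $2^{O(m^{5/C})}$, which proves the last one. □

### 3.2 Easy levels

Theorem 1 exhibits a short range of hard levels. Our main result is that no widening family has many of them.

**Theorem 2** *Fix $k\ge2$. There are a constant $c>0$ and an algorithm that solves $k$-MPP exactly on every $W$-bounded instance, with the following property. Let $0<\gamma\le1$, and let $(\mathcal P_t)_{t\in[0,T]}$ be a widening family of $W$-bounded instances on $n$ vertices. There is a union $\mathcal E$ of $O(\log n)$ intervals, of total length*
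$$O\big(W(\log n)^{-c}\big),$$
*such that on every rational instance $\mathcal P_t$ with $t\notin\mathcal E$:*

1. *for each $i\le|\mathcal M|$, the first $i$ partitions are printed within time $i^{2+\gamma}\,\mathrm{poly}(\ell)$, and*
2. *the algorithm halts within time $|\mathcal M|^{2+\gamma}\,\mathrm{poly}(\ell)$.*

*The implied constants depend only on $k$ and $\gamma$.*

The algorithm only sees one instance and the bound $W$. It relies on the next theorem, which has no exceptional levels and is proved in Section 4.

**Theorem 3** *Fix $k$. There is a constant $C\ge1$ such that, given a $W$-bounded instance and an integer $h\ge1$, each of the following can be enumerated without repetition and with delay $2^{h^C}\mathrm{poly}(\ell)$:*

1. *a set $L_h^+$ such that $\mathcal M\subseteq L_h^+\subseteq\mathcal M^{W/h}$;*
2. *a set $L_h^-\subseteq\mathcal M$, which contains $\mathcal M^{-W/h}$ if $b_{uv}-a_{uv}\ge2W/h$ for every edge.*

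**Algorithm 1:** Exact method

> **Data:** A $W$-bounded instance. **Result:** $\mathcal M_{G,k}$.
>
> Interleave the following processes for $h=1,\dots,2kn$, never printing a partition twice.
>
> - *Inner$(h)$:* enumerate $L_h^-$ and print its elements.
> - *Outer$(h)$:* compute $L_h^+$, compare its elements pairwise, print those dominated by no element of $L_h^+$, and stop all processes.

Since $L_h^+$ contains $\mathcal M$, the pairwise comparison leaves exactly $\mathcal M$. Hence Algorithm 1 is always correct.

The idea of the analysis is that a larger output pays for a larger $h$. The algorithm is therefore slow only very near a level where the number of solutions grows sharply. We bound the set of such levels as in Borel's lemma on increasing functions (Hayman, 1964, Lemma 2.4).

***Proof of Theorem 2*** Let $N(t)=|\mathcal M(\mathcal P_t)|$. In a widening family we have $\Delta_{t'}\le\Delta_t-(t'-t)d$ for $t<t'$. Thus $N$ is non-decreasing, and for $\delta>0$,
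$$\mathcal M(\mathcal P_{t-\delta})\subseteq\mathcal M^{-\delta}(\mathcal P_t),\qquad\mathcal M^\delta(\mathcal P_t)\subseteq\mathcal M(\mathcal P_{t+\delta}),\tag{2}$$
whenever the levels involved lie in $[0,T]$.

Let $\lambda=1+\gamma/2$ and $Y_j=n^{\lambda^j}$. Let $J=O(\log n)$ be the first index with $Y_J>nk^n$. For $1\le j\le J$, set
$$h_j=\lfloor(\log Y_j)^{1/C}\rfloor,\qquad\delta_j=W/h_j,\qquad t_j=\inf\{t\in[0,T]\mid nN(t)\ge Y_j\},$$
with $t_j=T$ if this set is empty. We have $1\le h_j\le2kn$, and both lists for $h_j$ have delay at most $Y_j\,\mathrm{poly}(\ell)$. Let $\mathcal E=\bigcup_j[t_j-\delta_j,t_j+\delta_j]$. Its length is at most
$$4W(\log n)^{-1/C}\sum_{j\ge1}\lambda^{-j/C},$$
which is the announced bound with $c=1/C$.

Let $t\notin\mathcal E$ and $1\le i\le N(t)$. Let $j$ be the first index with $Y_j>ni$. Then $1\le j\le J$ and $Y_j\le(ni)^\lambda$. There are two cases.

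- If $t-\delta_j>t_j$, then $N(t-\delta_j)>i$. All log-odds intervals of $\mathcal P_t$ have length at least $2\delta_j$, so (2) gives $|L_{h_j}^-|>i$. Hence Inner$(h_j)$ finds $i$ partitions within time $iY_j\,\mathrm{poly}(\ell)$.
- If $t+\delta_j<t_j$, then (2) gives $|L_{h_j}^+|\le N(t+\delta_j)<Y_j$. Hence Outer$(h_j)$ ends within time $Y_j^2\,\mathrm{poly}(\ell)$.

Both times are at most $(ni)^{2+\gamma}\mathrm{poly}(\ell)$, and interleaving costs a polynomial factor. For $i=N(t)$ the first case is impossible, which bounds the total time. □

For $k=2$, the exponent $c$ cannot be arbitrarily large unless NP ⊆ SUBEXP. Indeed, suppose that Theorem 2 holds with $c=C'+1$, and apply it to the family $[a_{uv}-t,b_{uv}+t]$, $t\in[0,1]$, built on Construction 1. The multiples of $\ln(1+1/n)$ in $[0,(\log n)^{-C'}]$ give $O(n)$ rational instances of polynomial length. For large $n$, one of these levels avoids $\mathcal E$. Trying them all solves Max Cut in time $2^{O(m^{5/C'})}$, as in the proof of Theorem 1.

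## 4 Enumeration with polynomial delay

In this section, we prove Theorem 3. We call a time bound *fast* if it has the form $2^{\mathrm{poly}(1/\delta)}\mathrm{poly}(n)$. It suffices to prove the following statement, where the sets are defined from the weights by (1).

**Proposition 1** *Let $1/\delta$ be a positive integer, and let the weights $-1\le a_{uv}\le b_{uv}\le1$ be multiples of $\delta$. A set $L$ with $\mathcal M^0\subseteq L\subseteq\mathcal M^\delta$ can be enumerated without repetition and with fast delay.*

To deduce Theorem 3, let $\delta_0=W/h$. For $L_h^+$, approximate the logarithms to find multiples $a',b'$ of $\delta_0/4$ in $[-W,W]$ with
$$a-\delta_0/2\le a'\le a,\qquad b\le b'\le b+\delta_0/2.$$
For $L_h^-$, take instead multiples with $a+\delta_0/2\le a'\le a+\delta_0$ and $b-\delta_0\le b'\le b-\delta_0/2$, and return the empty list if $a'>b'$ on some edge. In both cases, apply Proposition 1 to $a'/W$ and $b'/W$ with $\delta=1/(4h)$. The required inclusions follow from (1).

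Like Giotis and Guruswami (2006) and Karpinski and Schudy (2009), we place the large clusters first and treat the small ones recursively. Here we must recover every way of placing the large clusters in a non-dominated partition. We characterise these placements up to a small slack, and then show how to list them.

### 4.1 Outlines and Repair Rule

Set $\alpha_1=1/k$ and, for $1\le j\le k$,
$$\beta_j=\frac{\alpha_j}{2k},\quad\theta_j=\frac{(\beta_j\delta)^2}{2k+11},\quad\eta_j=\frac{\theta_j}{34},\quad\zeta_j=\frac{\eta_j^2}{k+22},\quad\alpha_{j+1}=\frac{\zeta_j}{k}.$$
The inverses of these numbers are integers bounded by a polynomial in $1/\delta$. If $n<1/\alpha_{k+1}$, exhaustive search is fast. We therefore assume $n\ge1/\alpha_{k+1}$, so that $\zeta_jn\ge k$ for all $j$.

Fix the number $j$ of large clusters, let $q=k-j$, and drop the index $j$ from the parameters. Let $I=\{0,1,\dots,j\}$ if $q>0$, and $I=\{1,\dots,k\}$ otherwise.

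An *outline* is a map $x:V\to I$. We write $A_i(x)=x^{-1}(i)$ and $Z(x)=x^{-1}(0)$. We view any labelling as the graph that joins vertices with the same *non-zero* label. A $k$-partition $\sigma$ *has outline* $x$ if $A_1(x),\dots,A_j(x)$ are clusters of $\sigma$. In that case $\sigma[Z(x)]$ is a $q$-partition. When $q=0$, the set $Z(x)$ is empty and conditions on its partition are void.

For $i\in I\setminus\{0\}$, let $a_x(u,i)=\sum_{v\in A_i(x)}a_{uv}$ and $b_x(u,i)=\sum_{v\in A_i(x)}b_{uv}$. Let $a_x(u,0)=b_x(u,0)=0$. The *gain* of giving label $i$ to $u$ and the *regret* of $x$ are
$$g_x(u,i)=a_x(u,i)-b_x(u,x_u),\qquad r(x)=\max_{y:V\to\{1,\dots,k\}}\Delta(x,y).$$
Note that $g_x(u,x_u)\le0$. An outline is *$\varepsilon$-good* if

- **(G1)** $|A_i(x)|\ge(\alpha-\varepsilon)n$ for $1\le i\le j$, and $|Z(x)|\le\varepsilon n$;
- **(G2)** $g_x(u,i)\le\varepsilon n$ for all $u\in V$ and $i\in I$;
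- **(G3)** $r(x)\le\varepsilon n^2$.

Adding or removing one edge in either argument changes $\Delta$ by at most 1. Hence relabelling one vertex changes $r(x)$ by at most $n$. It changes each $a_x(u,i)$ and each $b_x(u,i)$ by at most 1. We use these bounds freely.

**Rule 1 (Repair rule)** *To repair a set $B$ of vertices in $x$, simultaneously give each $u\in B$ a label $i\in I$ that maximises $a_x(u,i)$.*

*Property 2* If all gains of vertices outside $B$ are at most $g$, where $g\ge0$, then all gains are at most $g+2|B|$ after the repair.

***Proof*** Let $x'$ be the new outline. The quantity $a_x(u,i)-b_x(u,x'_u)$ is at most $g$ for $u\notin B$. It is at most 0 for $u\in B$, since $a\le b$. It differs from $g_{x'}(u,i)$ by at most $2|B|$. □

*Property 3* Let $Y\subseteq X$ with $|X|\ge q\ge1$. For each partition of $Y$ into at most $q$ clusters, some $q$-partition of $X$ agrees with it on all but at most $(k-1)|Y|$ pairs inside $Y$.

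***Proof*** Add $X\setminus Y$ to one cluster, or make it a cluster if $Y$ is empty. Then split off at most $q-1$ single vertices to obtain exactly $q$ clusters. □

**Lemma 1** *Let $x,y$ be outlines that differ exactly on $S$, and let $\Gamma=\sum_{u\in S}g_x(u,y_u)$. Then $|\Delta(x,y)-\Gamma|\le2|S|^2$. Moreover, let $\sigma,\tau$ have outlines $x,y$, and let $Z=Z(x)$ and $Y=Z(x)\cap Z(y)$. Then*
$$\big|\Delta(\sigma,\tau)-\Gamma-\Delta(\sigma[Y],\tau[Y])\big|\le4|S|^2+2|S||Z|.\tag{3}$$

***Proof*** A pair with at most one end in $S$ contributes equally to $\Delta(x,y)$ and to $\Gamma$. A pair inside $S$ contributes at most 1 to the former and at most 2 to the latter, in absolute value. This proves the first bound.

A pair contributes equally to $\Delta(\sigma,\tau)$ and $\Delta(x,y)$ unless it lies inside $Z(x)$ or inside $Z(y)$. The pairs inside $Y$ contribute $\Delta(\sigma[Y],\tau[Y])$ to the former and nothing to the latter. The remaining ones have one end in $S$ and the other in $Z\cup S$, and each accounts for a difference of at most 2. □

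When all small clusters are singletons, a vertex can leave $Z(x)$ only if another one replaces it. We account for this with a price. An outline $x$ is *safe* if it satisfies (G1) and (G3) with $\varepsilon=\theta$, and there is $\pi\ge0$, with $\pi=0$ unless $|Z(x)|=q$, such that
$$g_x(u,i)+\pi\,(\mathbf 1_{i=0}-\mathbf 1_{x_u=0})\le\theta n\qquad\text{for all }u\in V,\ i\in I.\tag{4}$$
The next two lemmas relate safe outlines to non-dominated partitions.

**Lemma 2** *Let $\sigma$ have a safe outline $x$, and let $Z=Z(x)$. If $\sigma[Z]\in\mathcal M^\delta_{G[Z],q}$, then $\sigma\in\mathcal M^\delta_{G,k}$.*

***Proof*** Let $\tau$ be a $k$-partition and $d=d(\sigma,\tau)$. We must show that $\Delta(\sigma,\tau)\le\delta d$. Since $\Delta(\sigma,\tau)\le r(x)+|Z|^2/2\le2\theta n^2$, we may assume that
$$d<2\theta n^2/\delta\le\beta^2n^2.$$

For $1\le i\le j$, let $B_i$ be a cluster of $\tau$ that has a largest intersection $K_i$ with $A_i(x)$. By (G1), $|K_i|\ge\beta n$. The clusters $B_i$ are distinct, since otherwise $d\ge\beta^2n^2$. They define an outline $y$ of $\tau$. Let $S$, $Y$ and $\Gamma$ be as in Lemma 1.

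The sets $K_i$ avoid $S$ and $Y$. For $u\in S$, let $i$ be a non-zero label among $x_u$ and $y_u$. Then $\sigma$ and $\tau$ disagree on all pairs between $u$ and $K_i$. Therefore
$$d\ge\beta n|S|+d(\sigma[Y],\tau[Y]),\qquad\text{and so}\qquad|S|\le\frac{2\theta n}{\beta\delta}.\tag{5}$$
If $S$ is empty, the two partitions differ only inside $Z$, and the hypothesis on $\sigma[Z]$ concludes.

Suppose that $S$ is not empty. We claim that
$$\Delta(\sigma[Y],\tau[Y])-\delta\,d(\sigma[Y],\tau[Y])\le2k|S||Z|.\tag{6}$$
This is trivial if $q=0$. Otherwise, Property 3 turns $\tau[Y]$ into a $q$-partition $\tau'$ of $Z$, and by hypothesis $\Delta(\sigma[Z],\tau')-\delta\,d(\sigma[Z],\tau')\le0$. This expression and the left side of (6) differ on at most $|S||Z|+(k-1)|Z|\le k|S||Z|$ pairs, by at most 2 on each. This proves (6).

Summing (4) over $S$ gives $\Gamma+\pi(|Z(y)|-|Z|)\le\theta n|S|$. Since $|Z(y)|\ge q$, and $|Z|=q$ whenever $\pi>0$, we get $\Gamma\le\theta n|S|$. With (3), (5) and (6), we obtain
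$$\Delta(\sigma,\tau)-\delta d\le|S|\big(\theta n+4|S|+(2k+2)|Z|-\beta\delta n\big)\le|S|\,n\Big(\frac{(2k+11)\theta}{\beta\delta}-\beta\delta\Big)=0.\qquad□$$

We define the *variants* of an outline $x$ as follows. If $|Z(x)|\ge q$, its only variant is $x$. Otherwise, its variants are obtained by giving label 0 to $q-|Z(x)|$ further vertices. There are at most $n^k$ of them.

**Lemma 3** *Let $\sigma\in\mathcal M_{G,k}$. For some $j$, the partition $\sigma$ has a safe outline $x$ that is a variant of an $\eta^2$-good outline. Moreover, $\sigma[Z(x)]\in\mathcal M_{G[Z(x)],q}$.*

***Proof*** Sort the clusters so that $|A_1|\ge\dots\ge|A_k|$. Let $j$ be the first index such that $j=k$ or $|A_{j+1}|<\alpha_{j+1}n$. Let $x$ be the outline given by $A_1,\dots,A_j$, and let $Z=Z(x)$. Then $|A_i|\ge\alpha n\ge3$ for $i\le j$, and $|Z|\le\zeta n$. A $q$-partition dominating $\sigma[Z]$ would yield a $k$-partition dominating $\sigma$, which proves the last claim.

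Any map $V\to\{1,\dots,k\}$ becomes a $k$-partition after relabelling at most $k$ vertices. Since $\sigma$ is non-dominated, $r(x)\le kn+|Z|^2/2\le2\zeta n^2$.

Let $y$ be an outline with $|Z(y)|\ge q$ that differs from $x$ on at most two vertices, and use the notations of Lemma 1. By Property 3, or trivially if $q=0$, some $k$-partition $\tau$ with outline $y$ satisfies $\Delta(\sigma[Y],\tau[Y])\ge-k|Z|$. As $\Delta(\sigma,\tau)\le0$, inequality (3) gives
$$\Gamma\le16+(k+4)|Z|\le(k+20)\zeta n.\tag{7}$$

- Suppose that $q=0$ or $|Z|>q$. Then (7) applies to every relabelling of one vertex. Hence $x$ is $\eta^2$-good, it is safe with $\pi=0$, and it is its own variant.
- Suppose that $|Z|=q>0$. Then (7) bounds $g_x(u,i)$ for $u\notin Z$. It also bounds $g_x(z,i)+g_x(u,0)$ for $z\in Z$, $i\ne0$ and $u\notin Z$. Thus (4) holds with $\pi=\max_{z\in Z,\,i\in I}g_x(z,i)$, which is non-negative because $g_x(z,0)=0$. So $x$ is safe. Now repair $Z$, and call the result $\hat x$. By Property 2, its gains are at most $(k+20)\zeta n+2k\le\eta^2n$. Its regret is at most $3\zeta n^2$, and no large cluster has shrunk. Hence $\hat x$ is $\eta^2$-good, and $x$ is one of its variants. □

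To bound the delay, we also need every good outline to lead to an output.

**Lemma 4** *Let $x$ be $(\theta/2)$-good. All its variants satisfy (G1) and (G3) with $\varepsilon=\theta$, and at least one of them is safe.*

***Proof*** A variant differs from $x$ on at most $k\le\theta n/4$ vertices, which gives the first claim. If $|Z(x)|\ge q$, then $x$ is safe with $\pi=0$.

Otherwise, let $X$ consist of the $q-|Z(x)|$ vertices $u\notin Z(x)$ with the smallest values of $b_x(u,x_u)$. Let $x'$ be obtained by giving them label 0, and let $\pi=\max(0,\max_{u\in X}b_x(u,x_u))$. Consider
$$a_x(u,i)-b_x(u,x'_u)+\pi(\mathbf 1_{i=0}-\mathbf 1_{x'_u=0}).$$

- If $x'_u\ne0$ and $i\ne0$, it equals $g_x(u,i)$.
- If $x'_u\ne0$ and $i=0$, it equals $\pi-b_x(u,x_u)\le\max(0,g_x(u,0))$, by the choice of $X$.
- If $x'_u=0$ and $i\ne0$, it is at most $g_x(u,i)$, since $\pi\ge b_x(u,x_u)$.
- If $x'_u=i=0$, it equals 0.

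It is thus at most $\theta n/2$. Replacing $a_x,b_x$ by $a_{x'},b_{x'}$ adds at most $2k\le\theta n/2$, so $x'$ satisfies (4). □

### 4.2 Finding Good Outlines

We now extend a partial labelling to a good outline. The difficulty lies in (G3), which asks for one $x$ that does well against all $y$. The proof of Theorem 2 also requires a time that is only singly exponential in $1/\delta$.

We use the weak regularity lemma of Frieze and Kannan (1999) in the following form (Fox et al., 2019, Theorem 2.1). Given $A\in[-1,1]^{V\times V}$ and $\nu>0$, one can compute deterministically, in time $\nu^{-O(1)}n^2$, a list of $O(\nu^{-16})$ triples $(c_e,S_e,T_e)$, with $c_e=\pm\nu^8/300$ and $S_e,T_e\subseteq V$, such that $A-\sum_ec_e\mathbf 1_{S_e}\mathbf 1_{T_e}^\top$ has spectral norm at most $\nu n$. In particular, for all $X\subseteq V$,
$$\Big|\sum_{u,v\in X}A_{uv}-\sum_ec_e|X\cap S_e||X\cap T_e|\Big|\le\nu n^2.\tag{8}$$
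We also use the fact that the point of minimum Euclidean norm of a polytope, given by rational inequalities, can be computed in polynomial time (Kozlov et al., 1980).

**Lemma 5** *Let $\varepsilon=\eta^2$, $U\subseteq V$ and $\xi:U\to I$. A fast algorithm either fails or returns an outline that extends $\xi$ and satisfies, with parameter $2\varepsilon$, conditions (G1), (G3), and (G2) for $u\in U$. It does not fail if some $\varepsilon$-good outline $x^*$ extends $\xi$.*

***Proof*** *Step 1: estimating the regret.* Let $a(X)$ and $b(X)$ be the total weights of the edges inside $X$. For $y:V\to\{1,\dots,k\}$, write $B_l=y^{-1}(l)$ and $A_i=A_i(x)$. Then
$$\Delta(x,y)=\sum_la(B_l)-\sum_{i\ne0}b(A_i)+\sum_{i\ne0}\sum_l\big(b(A_i\cap B_l)-a(A_i\cap B_l)\big).$$
There are at most $4k^2$ terms. Apply (8) to $a$ and to $b$ with $\nu=\varepsilon/(20k^2)$. Let $f(x,y)\in[0,1]^D$ be the vector of all numbers $|X\cap A_i\cap B_l|/n$, where $X$ is $V$ or a set of one of the two decompositions, $i\in I$ and $1\le l\le k$. We obtain an explicit quadratic polynomial $Q$ such that
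$$|\Delta(x,y)/n^2-Q(f(x,y))|\le\varepsilon/10\qquad\text{for all }x,y.$$
On $[0,1]^D$, it is $\Lambda$-Lipschitz for the maximum norm, where $D$ and $\Lambda$ are positive integers bounded by $\mathrm{poly}(1/\varepsilon)$. All distances in $\mathbb R^D$ refer to this norm.

Let $\kappa=\varepsilon/(100\Lambda)$. Let $\Omega$ be the set of points $\omega\in(\kappa/D)\mathbb Z^D$ with $\|\omega\|_1\le1$, and let $M=|\Omega|+2kn$. We have $|\Omega|\le2^{\mathrm{poly}(1/\varepsilon)}$. We may assume that
$$n\ge D/\kappa\qquad\text{and}\qquad\ln M\le\kappa^2n/16,$$
since otherwise $n\le\mathrm{poly}(1/\varepsilon)$ and exhaustive search is fast.

Write $f(x,y)=\frac1n\sum_u\chi(u,x_u,y_u)$, with $\chi(u,i,l)\in\{0,1\}^D$. Let $F(x)$ be the convex hull of the points $f(x,y)$ over all $y$. Its points are the images of fractional labellings $y$, and each is described by $n+D$ linear equations in non-negative variables. In a basic solution, at most $D$ vertices have a fractional label. So every point of $F(x)$ is within $D/n\le\kappa$ of some $f(x,y)$, and
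$$\Big|\max_{F(x)}Q-r(x)/n^2\Big|\le0.11\,\varepsilon.\tag{9}$$
Let $\tilde r(x)$ be the maximum of $Q$ over the points of $(\kappa\mathbb Z)^D\cap[0,1]^D$ within distance $\kappa$ of $F(x)$. It is within $0.01\varepsilon$ of $\max_{F(x)}Q$. We compute it fast with one linear program per grid point.

*Step 2: replacing the regret by linear constraints.* Identify an outline with its indicator vector in $\{0,1\}^{V\times I}$. For $\|\omega\|_1\le1$, we have
$$n\max_{p\in F(x)}\langle\omega,p\rangle=\sum_u\max_l\langle\omega,\chi(u,x_u,l)\rangle.$$
The right side is a linear form $\varphi_\omega(x)$ with coefficients in $[-1,1]$. Suppose that
$$\varphi_\omega(x)\le\varphi_\omega(x^*)+3\kappa n\qquad\text{for all }\omega\in\Omega.\tag{10}$$
Rounding towards zero moves any $\omega$ with $\|\omega\|_1\le1$ into $\Omega$, by a vector of 1-norm at most $\kappa$. So (10) holds for all such $\omega$ with $5\kappa n$ in place of $3\kappa n$. By convex separation, every point of $F(x)$ is within $5\kappa$ of $F(x^*)$. Using (9) for $x^*$, we get
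$$\tilde r(x)\le(1+0.11+0.05+0.01)\,\varepsilon<1.5\,\varepsilon.$$

*Step 3: guessing few constraints.* Let $K_0$ be the polytope of fractional outlines $z\in[0,1]^{V\times I}$, with $\sum_iz_{ui}=1$ for all $u$, that extend $\xi$ and satisfy, with parameter $\varepsilon$, condition (G1) and condition (G2) for $u\in U$ and $i\ne\xi_u$. These conditions are at most $2kn$ linear inequalities with coefficients in $[-1,1]$. We have $x^*\in K_0$.

We use a potential argument in the spirit of Trevisan et al. (2009). Let $z_s$ be the point of minimum Euclidean norm of $K_s$. Suppose that $\varphi_\omega(z_s)>\varphi_\omega(x^*)+2\kappa n$ for some $\omega\in\Omega$. Define $K_{s+1}$ by adding the constraint $\varphi_\omega(z)\le v$, where $v$ is $\varphi_\omega(x^*)$ rounded up to a multiple of $\kappa n$.

Then $x^*\in K_{s+1}$ and $\varphi_\omega(z_s-z_{s+1})>\kappa n$. The minimality of $z_s$ in the convex set $K_s$ and the Cauchy–Schwarz inequality give
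$$\|z_{s+1}\|_2^2-\|z_s\|_2^2\ge\|z_{s+1}-z_s\|_2^2>\kappa^2n/k.$$
Since $\|z\|_2^2\le n$ on $K_0$, the process stops after at most $k/\kappa^2$ steps. Its last point $z$ satisfies $\varphi_\omega(z)\le\varphi_\omega(x^*)+2\kappa n$ for all $\omega\in\Omega$.

The algorithm does not know $x^*$. It tries all sequences of at most $k/\kappa^2$ pairs $(\omega,v)$, with $\omega\in\Omega$ and $v\in\kappa n\mathbb Z\cap[-n,n]$. There are $2^{\mathrm{poly}(1/\varepsilon)}$ of them. For each sequence that defines a non-empty polytope, it computes the point $z$ of minimum norm.

*Step 4: rounding.* We round each $z$ by the method of conditional expectations (Raghavan, 1988). Draw the labels $x_u$ independently according to $z$. Consider the forms $\varphi_\omega$, for $\omega\in\Omega$, and the forms of the inequalities (G1) and (G2) above. There are at most $M$ of them. For such a form $\varphi$, let $Y_{\varphi,u}\in[-2,2]$ be the contribution of $u$ to $\varphi(x)$ minus its mean. The quantity
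$$\sum_\varphi\prod_u\big(1+\kappa Y_{\varphi,u}/8\big)$$
has expectation at most $M$. Its conditional expectations are obtained by omitting the factors of the vertices not yet labelled. Fixing the labels one at a time, we thus find an extension $x$ of $\xi$ for which every product is at most $M$. As $\ln(1+w)\ge w-w^2$ for $|w|\le1/2$, we get
$$\frac\kappa8\big(\varphi(x)-\varphi(z)\big)\le\ln M+\frac{\kappa^2n}{16}\le\frac{\kappa^2n}8.$$
So every form increases by at most $\kappa n\le\varepsilon n$. Each rounded outline therefore satisfies (G1), and (G2) on $U$, with parameter $2\varepsilon$.

The algorithm returns a rounded outline with $\tilde r(x)\le1.5\varepsilon$, and fails if there is none. By (9), a returned outline has $r(x)\le2\varepsilon n^2$. If $x^*$ exists, the sequence built in Step 3 yields an outline satisfying (10), so the algorithm does not fail. □

It remains to enforce (G2) outside $U$. A small regret implies that few vertices violate it badly, and these can be repaired.

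**Lemma 6** *Given $\xi:U\to I$, a fast algorithm either fails or returns a $(\theta/2)$-good outline extending $\xi$. It does not fail if some $\eta^2$-good outline extends $\xi$.*

***Proof*** Run the algorithm of Lemma 5, and fail if it fails. Let $x$ be its output, and let $B$ be the set of vertices having a gain larger than $15\eta n$. This set avoids $U$.

Toward a contradiction, suppose that $|B|>\eta n$. Choose $S\subseteq B$ with $|S|=\lceil\eta n\rceil\le2\eta n$. Let $y$ be obtained from $x$ by giving each vertex of $S$ a label of largest gain. By Lemma 1,
$$\Delta(x,y)\ge|S|(15\eta n-2|S|)\ge11\eta^2n^2.$$
If $q>0$, replace label 0 in $y$ by the unused label $k$. This adds at most $|Z(y)|^2/2\le8\eta^2n^2$ edges. In all cases $r(x)\ge3\eta^2n^2$, which contradicts Lemma 5.

Hence $|B|\le\eta n$, and we repair $B$. By Property 2, all gains become at most $17\eta n=\theta n/2$. Conditions (G1) and (G3) hold with parameter $2\eta^2+\eta\le\theta/2$. □

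**Lemma 7** *One can enumerate, without repetition and with fast delay, a set $\mathcal O_j$ of $(\theta/2)$-good outlines that contains all $\eta^2$-good outlines.*

***Proof*** We use the branching scheme of Lawler (1972). Order the vertices. We keep a stack of pairs $(\xi,x)$, where $\xi$ labels a prefix of this order and $x$ is the outline returned for $\xi$ by Lemma 6. We start with a call on the empty prefix.

When $(\xi,x)$ is popped, we output $x$. We then call Lemma 6 on every labelling of a longer prefix that differs from $x$ exactly at its last vertex, and push the successful calls. There are at most $kn$ such labellings, and they split the extensions of $\xi$ other than $x$ into disjoint classes. So no outline is repeated, and no class containing an $\eta^2$-good outline is discarded. □

### 4.3 Algorithm Description

**Algorithm 2:** List$(G,k)$

> **Data:** Weights and $\delta$ as in Proposition 1. **Result:** A set $L$ with $\mathcal M^0\subseteq L\subseteq\mathcal M^\delta$.
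>
> 1. If $k\le1$, output the only partition. Otherwise, if $n<1/\alpha_{k+1}$, output $\mathcal M^0$ by exhaustive search. In both cases, stop.
> 2. For each $j\le k$, each $x\in\mathcal O_j$ and each safe variant $x'$ of $x$, run List$(G[Z(x')],k-j)$. For each partition that it outputs, add the clusters $A_1(x'),\dots,A_j(x')$ and produce the result.
> 3. While Step 2 runs, discard repeated partitions and release the others as described below.

***Proof of Proposition 1*** We proceed by induction on $k$. By Lemma 2, every produced partition belongs to $\mathcal M^\delta$. By Lemmas 3 and 7, every member of $\mathcal M^0$ is produced.

By Lemma 4, testing whether a variant of $x\in\mathcal O_j$ is safe amounts to solving the linear system (4) in the single unknown $\pi$. By the same lemma, one of the at most $n^k$ variants is safe. Each recursive call has an output, because its list contains the non-empty set $\mathcal M_{G[Z(x')],k-j}$. Hence partitions are produced with fast delay.

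It remains to remove repetitions. For a given partition, there are at most $k$ choices of $j$ and $k!$ choices of $x'$. There are then at most $k^k$ choices of $x$, since either $x=x'$, or $|Z(x')|=q$ and the two outlines agree outside $Z(x')$. Each partition is thus produced at most $m_k=k\cdot k!\cdot k^k$ times.

We use a standard buffer (Carmeli and Kröll, 2021). We store the partitions already seen, queue the new ones, and release one after every $m_k$ productions. The first $m_ki$ productions contain at least $i$ distinct partitions, so one is always available. At the end, we empty the queue. The delay remains fast, since the recursion has depth at most $k$. □

This completes the proofs of Theorems 2 and 3.

## 5 Conclusion

In this paper, we studied the exact enumeration of non-dominated $k$-partitions for fixed $k$ and bounded log-odds. Along any widening family, the problem can be solved in incremental polynomial time outside a set of levels of measure $O((\log n)^{-c})$. Under standard complexity assumptions, this set cannot be removed, and for $k=2$ the bound is best possible up to the value of $c$.

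These are asymptotic results, and we report no experiments. The constants are very large, our exponent $c$ decreases exponentially with $k$, and the algorithm stores the partitions that it generates. Intervals that reach 0 or 1 are not covered; they arise in the Dirichlet model when two persons always agree or always disagree. Natural perspectives are to treat such intervals and to turn conditions (G2) and (G3) into practical pruning rules.
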